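\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Confidence Sets, Occam's Razor and the Existence of Optimal Priors
on Arbitrary Families of Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every compact family of probability distributions
carries a single prior whose ordinary Bayesian posterior contracts at
the minimax rate, up to universal constants, at every sample size and
in any prescribed continuous metric. The family need not be smooth or
finite dimensional, and nothing is assumed about likelihood ratios or
relative entropies. This follows from a more general statement: given
a system of confidence sets, one prior makes all of them credible
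sets, whichever member of the family generates the data. In Hellinger
distance, the posterior contracts at the rate set by the number of
distinguishable distributions near the truth. The proof combines a
fixed point argument with a local lemma across sample sizes. Finally,
for any sequence of families we obtain a prior that obeys Occam's
razor at all sample sizes at once and adapts to the simplest family
containing the truth. The price is a term $\ln\ln N$ that cannot be
removed.
\end{abstract}

\section{Introduction}

A system that learns by Bayes' rule, whether it is a neural circuit or
a computer program, adopts its prior before it knows how much data it
will see. If only the family of possible distributions is known, that
prior has to serve every member of the family at every sample size
$N$. For smooth parametric families there is a natural candidate.
Balasubramanian (\cite{bala}) proposed to weight all distinguishable
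distributions equally, showed that this leads to Jeffreys' prior, and
recovered Occam's razor from a low temperature expansion of the
resulting partition function. That analysis needs finitely many
parameters, a nondegenerate Fisher information and large $N$. It
leaves open what should replace Jeffreys' prior when these conditions
fail.

We ask whether a suitable prior exists at all. We want its posterior
to concentrate about as fast as any method of estimation can,
uniformly over the family and over $N$. Doob's theorem gives
concentration for almost every truth under the prior, but the
exceptional set can be large (\cite{doob,freedman}). The theory of
posterior contraction gives sufficient conditions for particular
priors: tests must exist, and the prior must give enough mass to
relative entropy neighbourhoods or to very small Hellinger balls
(\cite{schwartz,lecam73,ggv,sw,birge15}). Priors built from nets of
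distinguishable distributions are analyzed through bracketing or
similar control of likelihood ratios (\cite{ggr,ggv,xing}). Such
control can be avoided by replacing the likelihood with a robust
surrogate, but the result is no longer a Bayesian posterior
(\cite{bb}). For other losses, optimal contraction has been proved
under further hypotheses on the model (\cite{gn,castillo,hrs}). Least
favourable priors and finite sample reference priors are tied to one
value of $N$ (\cite{wald,mattingly}). The closest general existence
theorem that we know is Ryabko's, which concerns sequential prediction
and allows a logarithmic overhead in code length (\cite{ryabko}).

Our main result is that a suitable prior always exists. Let $d$ be any
continuous metric on a compact family. There is a prior $w$ with the
following property. Whenever some estimator locates the truth to
within $r$ from $b$ observations, with probability at least $15/16$
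throughout the family, the posterior after $N$ observations satisfies
\begin{equation}
\Ex_t\, w\big(d(\theta,t)>2r \,\big|\, E_N\big)\le K\,2^{-N/4b}
\label{eq:intro}
\end{equation}
for every truth $t$ and every $N$. Here $E_N$ denotes the data and $K$
is a universal constant. To our knowledge this is new even for the
Hellinger distance, and even if the right side is replaced by a small
constant for $N\ge Kb$.

The proof has two parts. A fixed point theorem shows that some prior
serves every truth, provided that each prior serves at least one point
of its own support. Fixed points have been used in a similar way, at a
single sample size, to produce credible sets with frequentist coverage
(\cite{mn,drs}). The second part is the main new step: every finitely
supported prior has a point in its support that it serves at {\it all}
sample sizes together. We prove this by an induction in the style of
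the Lov\'asz local lemma, as used across scales by Peres and Schlag
(\cite{el,ps}). The outcome may be viewed as a statistical analogue of
the theorem that a compact doubling space carries a doubling measure
(\cite{vk}).

Finally, we turn to the choice between families. For any sequence of
compact families we find a prior whose posterior, with high
probability, never favours a family more complex than the true one,
and still concentrates at nearly the optimal rate for that family. The
loss is governed by $\ln\ln N$, where the classical Occam factor
involves $\ln N$.

\section{Statistical Inference and Confidence Sets}
\label{sec:setup}

A {\it family} is a compact metric space $A$ together with a map
$\theta\mapsto P_\theta$ into the distributions on a measurable space,
continuous in total variation. Every compact parametric family whose
densities are continuous in the parameter qualifies, whether it is
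regular or singular. So do H\"older balls of densities on a cube, and
the closure of any set of distributions that is totally bounded in
Hellinger distance. The map need not be one to one.

A mixture of the $P_\theta$ over a countable dense set gives a
probability measure $\nu$ that dominates the family. We fix jointly
measurable densities $p_\theta=dP_\theta/d\nu$. The data are
$E_N=(e_1,\ldots,e_N)$, and $p_\theta(E_N)=\prod_i p_\theta(e_i)$. For
a prior $w$ the partition functions and the posterior are
\begin{equation}
Z_N(C)=\int_C p_\theta(E_N)\,w(d\theta),\qquad Z_N=Z_N(A),\qquad
w(C|E_N)=\frac{Z_N(C)}{Z_N}.
\end{equation}
If $Z_N=0$ we count the posterior as having failed: it is charged the
largest loss, and probability one for every error.

We write $\Pb_t$ and $\Ex_t$ when the data are drawn independently
from $P_t$. Without a subscript, $\Pb$ and $\Ex$ refer to the joint
law in which $\theta$ is drawn from $w$ and the data from $P_\theta$.
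Under this law $E_N$ has density $Z_N$ with respect to $\nu^N$.
Therefore, for any $\delta>0$,
\begin{equation}
\Ex\,\frac{\delta}{Z_N+\delta}=\int\frac{\delta Z_N}{Z_N+\delta}\,d\nu^N\le\delta .
\label{eq:reg}
\end{equation}

A {\it confidence set} of size $n$ and level $\alpha$ is a random set
$C=\{\theta\in A: F(E_n,\theta)\le0\}$, with $F$ measurable in the
data and continuous in $\theta$, such that
\begin{equation}
\Pb_\theta(\theta\notin C)\le\alpha\qquad\mbox{for every }\theta\in A.
\label{eq:conf}
\end{equation}
The whole of $A$ is a confidence set of every size and level.

\subsection{Natural Priors or Fixed Points}

In a general family there is no volume element with which to give
distributions equal weight. We ask instead that they receive equally
good treatment. The following form of the
Knaster--Kuratowski--Mazurkiewicz theorem, due to Fan
(\cite{kkm,fan}), turns this demand into a question about one prior at
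a time. The set $G_t$ should be read as the set of priors that serve
$t$ well.

\begin{lemma}
\label{lem:kkm}
Let $\mathcal W$ be a compact space of measures on a set $S$. Suppose
it contains, with its usual topology, the simplex of probability
measures on each finite subset of $S$. Let $G_t\subset\mathcal W$ be
closed for each $t\in S$. If every finitely supported probability
measure lies in $G_t$ for some $t$ in its support, then
$\bigcap_{t\in S}G_t$ is not empty.
\end{lemma}

\begin{proof}
Take distinct $t_1,\ldots,t_m$ and the simplex of probability measures
on these points. For each set $I$ of indices, the face spanned by the
vertices in $I$ is covered by the closed sets $G_{t_i}$, $i\in I$. The
theorem of \cite{kkm} says that closed sets with this property have a
common point. Hence the $G_t$ have the finite intersection property,
and $\mathcal W$ is compact.
\end{proof}

Until Section~\ref{sec:razor}, $\mathcal W$ is the space of
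probability measures on $A$ with the weak topology. To check that sets
are closed we use the next lemma. Call a statistic that depends on $w$
{\it continuous} if it is a continuous function of $w$ with values in
$L^1(\nu^N)$. It is then also continuous in $\Pb_t$-probability for
each $t$.

\begin{lemma}
\label{lem:cont}
Let $c(E_N,\theta)$ be bounded, measurable in the data and continuous
in $\theta$. Then $\int c(E_N,\theta)p_\theta(E_N)\,w(d\theta)$ is
continuous on the measures of mass at most one. If $C$ is a confidence
set of size $n\le N$, then $Z_N(C)$ is the decreasing limit of
continuous statistics $Z_N^{(q)}(C)$ with values in $[0,Z_N]$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto c(\cdot,\theta)p_\theta(\cdot)$ is continuous
into $L^1(\nu^N)$, by continuity in total variation and dominated
convergence. Using a partition of unity on $A$, it is a uniform limit
of finite sums $\sum_i\chi_i(\theta)f_i$, with $\chi_i$ continuous and
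$f_i\in L^1(\nu^N)$. For such sums the first claim is the definition
of weak convergence. For the second claim take $c=(1-qF_+)_+$, which
decreases to the indicator of $C$ as $q\to\infty$.
\end{proof}

\subsection{Connection With Decision Theory}

At a single sample size these lemmas already show that posteriors can
match any estimator at every truth. This is an analogue of Wald's
complete class theorem (\cite{wald}) for the posterior itself. The
method is close to that of \cite{mn}.

\begin{proposition}
\label{prop:fixed}
Fix $N$, a continuous pseudometric $d$ on $A$, an exponent $p\ge1$, an
estimator $\hat\theta(E_N)\in A$ and $\epsilon>0$. There is a prior
$w$ such that, for all $t\in A$,
\begin{equation}
\Ex_t\int d(\theta,t)^p\,w(d\theta|E_N)\le 2^p\,\Ex_t\,d(\hat\theta,t)^p+\epsilon .
\label{eq:fixed}
\end{equation}
\end{proposition}

\begin{proof}
Let $M>0$ bound $d^p$, put $\delta=\epsilon/M$, and define
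\[
f(w,t)=\Ex_t\,\frac{\int d(\theta,t)^p\,p_\theta(E_N)\,w(d\theta)+\delta M}{Z_N+\delta}.
\]
The fraction is a convex combination of the posterior loss and $M$, so
$f$ bounds the left side of Equation~\ref{eq:fixed}. It is continuous
in $w$ by Lemma~\ref{lem:cont}. Let $w$ be finitely supported, and let
$\theta'$ be drawn from the posterior. Under the joint law,
$(\theta',E_N)$ is distributed like $(\theta,E_N)$. By
Equation~\ref{eq:reg} and the triangle inequality,
\[
\Ex f(w,\theta)\le\Ex\,d(\theta,\theta')^p+\epsilon\le2^p\,\Ex\,d(\hat\theta,\theta)^p+\epsilon .
\]
So $f(w,t)\le2^p\,\Ex_t\,d(\hat\theta,t)^p+\epsilon$ for some $t$ in
the support of $w$. Now apply Lemma~\ref{lem:kkm}.
\end{proof}

\section{Multiscale Analysis or One Prior at Every Temperature}
\label{sec:multi}

The prior in Proposition~\ref{prop:fixed} depends on $N$, which plays
the part of an inverse temperature. We now remove this dependence.

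\begin{theorem}
\label{thm:main}
For each $\gamma\in(0,1)$ there is a constant $K_\gamma$ with the
following property. Let $A$ be any family. For all integers $k\ge0$
and $j\ge1$, let $C_{kj}$ be a confidence set of size $2^k$ and level
$2^{-j}$. Then there is one prior $w$ on $A$ such that, for all
$t\in A$ and all $k$ and $j$,
\begin{equation}
\Ex_t\Big[\max_{2^k\le N\le2^{k+1}} w(A\setminus C_{kj}\,|\,E_N)\Big]\le K_\gamma\,2^{-\gamma j}.
\label{eq:main}
\end{equation}
Moreover $Z_N>0$ almost surely under every $\Pb_t$.
\end{theorem}

We will take
\begin{equation}
\kappa=2^{-(1-\gamma)/16},\qquad
K_\gamma=\frac{4}{1-\kappa}\sum_{j\ge1}(j+2)\,2^{-(1-\gamma)j/2},\qquad
T_j=K_\gamma2^{-\gamma j}.
\label{eq:const}
\end{equation}
Given a prior $w$, put $\delta_{kj}=2^{-j-1}8^{-k}$ and define
\begin{equation}
H_{kj}=\max_{2^k\le N\le2^{k+1}}\Big[1-\frac{Z_N(C_{kj})}{Z_N+\delta_{kj}}\Big],
\qquad g_{kj}(t)=\Ex_tH_{kj}.
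\end{equation}
The statistic $H_{kj}$ is a function of $2^{k+1}$ observations and
takes values in $[0,1]$. It bounds the maximum in
Equation~\ref{eq:main}, and it equals one if one of the $Z_N$
vanishes. The theorem rests on the following lemma.

\begin{lemma}
\label{lem:good}
Every finitely supported prior has a point $t$ in its support such
that $g_{kj}(t)\le T_j$ for all $k$ and $j$.
\end{lemma}

For one pair $(k,j)$ this follows by averaging. A union bound over $k$
fails, because each scale may spoil a fixed fraction of the prior
mass. We must show that each scale spoils only a small fraction of the
mass that has {\it survived} the earlier scales. This requires
reweighting the joint law. Equation~\ref{eq:conf} tolerates weights
that depend on $\theta$, while Doob's inequality tolerates weights
that depend on the data. The weight we need is approximately of both
kinds, because $g_{kj}(\theta)$ is the mean of a statistic and can be
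measured from a longer sample.

\begin{proof}[Proof of Lemma~\ref{lem:good}]
{\it Step 1: a weighted maximal inequality.} Fix $k$ and $j$, and put
$n=2^k$. We claim that for any statistic $\psi=\psi(E_n)$ with values
in $[0,1]$,
\begin{equation}
\Ex[\psi H_{kj}]\le j\,\Ex\big[\psi\,1\{\theta\notin C_{kj}\}\big]+2^{-j}\,\Ex\psi+2^{-j}4^{-k}.
\label{eq:step1}
\end{equation}
For $N\ge n$, the process
$M_N=w(A\setminus C_{kj}|E_N)=\Pb(\theta\notin C_{kj}|E_N)$ is a
martingale under the joint law, and
\[
H_{kj}\le\max_{n\le N\le2n}M_N+\sum_{N=n}^{2n}\frac{\delta_{kj}}{Z_N+\delta_{kj}}.
\]
By Equation~\ref{eq:reg}, the sum has expectation at most
$2n\delta_{kj}=2^{-j}4^{-k}$. Doob's inequality gives
$\Pb(\max M_N>u\,|\,E_n)\le M_n/u$. Integrating over $2^{-j}\le u\le1$
yields $\Ex[\max M_N|E_n]\le2^{-j}+jM_n$. Since
$\Ex[\psi M_n]=\Ex[\psi\,1\{\theta\notin C_{kj}\}]$,
Equation~\ref{eq:step1} follows.

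{\it Step 2: the surviving mass.} Call $k+4j$ the {\it stage} of the
pair $(k,j)$. For each integer $s$ define
\[
\phi_{kj}(\theta)=\Big(1-\frac{g_{kj}(\theta)}{T_j}\Big)_+,\qquad
\ell_s(\theta)=\prod_{k+4j\le s}\phi_{kj}(\theta),\qquad V_s=\Ex\,\ell_s(\theta).
\]
Each product is finite, $\ell_s$ decreases with $s$, and $\ell_s=1$
for $s\le3$. We prove by induction that
\begin{equation}
V_s\ge\kappa V_{s-1}\qquad\mbox{for all }s.
\label{eq:ind}
\end{equation}
This is clear for $s\le3$. Assume it for all stages below $s$. Then
\begin{equation}
V_a\le\kappa^{-(b-a)}V_b\qquad\mbox{whenever }a\le b\le s-1.
\label{eq:back}
\end{equation}

{\it Step 3: measuring the weight from the data.} Fix a pair $(k,j)$
of stage $s$, and put $n=2^k$ and $a=k-4j=s-8j$. Let $(k',j')$ be a
pair of stage $s'\le a$, so that
\[
k-k'=(a-s')+4j+4j'.
\]
Cut $E_n$ into $2^{k-k'-1}$ blocks of length $2^{k'+1}$. Let
$\hat g_{k'j'}$ be the average of $H_{k'j'}$ over these blocks, and
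put $\hat\phi_{k'j'}=(1-\hat g_{k'j'}/T_{j'})_+$. Given $\theta$, the
terms of the average are independent, with mean $g_{k'j'}(\theta)$ and
variance at most $1/4$. Since $T_{j'}\ge2^{-j'}$,
\begin{equation}
\Ex\big[\,|\hat\phi_{k'j'}-\phi_{k'j'}(\theta)|\;\big|\;\theta\big]
\le2^{j'}2^{-(k-k')/2}=2^{-(a-s')/2}\,4^{-j}\,2^{-j'}.
\label{eq:est}
\end{equation}
Let $\psi(E_n)$ be the product of the $\hat\phi_{k'j'}$ over all pairs
of stage at most $a$.

For numbers $x_i,y_i\in[0,1]$ we have
$|\prod x_i-\prod y_i|\le\sum_i|x_i-y_i|\prod_{i'<i}x_{i'}$. Apply
this with the pairs ordered by stage, the $\phi$'s as the $x$'s and
the $\hat\phi$'s as the $y$'s. The result is
\[
|\ell_a(\theta)-\psi|\le\sum_{s'\le a}\ell_{s'-1}(\theta)
\sum_{k'+4j'=s'}|\hat\phi_{k'j'}-\phi_{k'j'}(\theta)|.
\]
Take expectations, first given $\theta$. At each stage $j'$ determines
$k'$, and $\sum_{j'}2^{-j'}\le1$. By Equations~\ref{eq:est}
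and~\ref{eq:back},
\begin{equation}
\Delta\equiv\Ex|\ell_a(\theta)-\psi|\le4^{-j}V_a\sum_{i\ge0}\kappa^{-i-1}2^{-i/2}
\le6\cdot4^{-j}V_a,
\label{eq:delta}
\end{equation}
where the last step uses $\kappa>0.9$.

{\it Step 4: closing the induction.} Equation~\ref{eq:conf} holds for
each $\theta$, so
\[
\Ex\big[\ell_a(\theta)\,1\{\theta\notin C_{kj}\}\big]\le2^{-j}V_a.
\]
Also $V_a\ge\kappa^k\ge4^{-k}$, because $a\le k$. Replace $\ell_a$ by
$\psi$, apply Equation~\ref{eq:step1}, and replace $\psi$ by $\ell_a$
again. This gives
\begin{align*}
\Ex[\ell_a\,g_{kj}]=\Ex[\ell_aH_{kj}]
&\le\Delta+j\,(2^{-j}V_a+\Delta)+2^{-j}(V_a+\Delta)+2^{-j}V_a\\
&\le(j+2)(2^{-j}V_a+\Delta)\;\le\;4(j+2)\,2^{-j}V_a .
\end{align*}
We have $\ell_{s-1}\le\ell_a$, and $V_a\le\kappa^{-8j}V_{s-1}$ by
Equation~\ref{eq:back}. We also have
$1-\prod\phi_{kj}\le\sum g_{kj}/T_j$, where the product and sum run
over the pairs of stage $s$. Therefore
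\[
V_{s-1}-V_s\le\sum_{k+4j=s}\frac{\Ex[\ell_{s-1}\,g_{kj}]}{T_j}
\le\frac{V_{s-1}}{K_\gamma}\sum_{j\ge1}4(j+2)\big(\kappa^{-8}2^{\gamma-1}\big)^j
=(1-\kappa)V_{s-1},
\]
by Equation~\ref{eq:const}. This proves Equation~\ref{eq:ind}.

It follows that $V_s>0$ for every $s$. The subsets of the support on
which $\ell_s>0$ are thus nonempty, finite and decreasing. They have a
common point $t$, and $g_{kj}(t)<T_j$ for all $k$ and $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G_t$ be the set of priors for which $g_{kj}(t)\le T_j$ for all
$k$ and $j$. Replace $Z_N(C_{kj})$ by the statistic
$Z_N^{(q)}(C_{kj})$ of Lemma~\ref{lem:cont}. Then $g_{kj}(t)$ becomes
the expectation of a bounded continuous function of finitely many
continuous statistics, so it becomes continuous in $w$. These
approximations increase to $g_{kj}(t)$ as $q\to\infty$. Hence
$g_{kj}(t)$ is lower semicontinuous in $w$, and $G_t$ is closed.

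Lemmas~\ref{lem:kkm} and~\ref{lem:good} now give a prior that lies in
every $G_t$, and this prior satisfies Equation~\ref{eq:main}. Finally,
$\Pb_t(Z_N=0)\le T_j$ for every $j$, so this probability is zero.
\end{proof}

\subsection{Meaning of the Theorem}

Theorem~\ref{thm:main} converts uniform frequentist guarantees into
statements about one posterior. The first consequence is
Equation~\ref{eq:intro}, which can be had for countably many losses at
once. From now on $K$ denotes a universal constant.

\begin{corollary}
\label{cor:minimax}
Let $d_1,d_2,\ldots$ be continuous pseudometrics on a family $A$. For
each $i$ let $r_i(b)$ be nonincreasing in $b$. Suppose that for each
$i$ and $b$ some estimator $\hat\theta(E_b)\in A$ satisfies
$\Pb_t\big(d_i(\hat\theta,t)>r_i(b)\big)\le1/16$ for all $t$. Then
there is one prior such that, for all $t$, $i$, $b$ and $N$,
\begin{equation}
\Ex_t\,w\big(d_i(\theta,t)>2r_i(b)\,\big|\,E_N\big)\le K\,2^{\,i-N/4b}.
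\end{equation}
\end{corollary}

\begin{proof}
We use the standard majority vote over blocks (\cite{ny}). For
$m\le n$, cut $m$ disjoint blocks of length $b'=\lfloor n/m\rfloor$
from $E_n$ and apply the estimator for $d_i$ to each. Let $B_{inm}$ be
the set of $\theta$ that lie within $r_i(b')$ of more than half of the
estimates. Its defining function $F$ is an order statistic of the
distances, minus $r_i(b')$. It misses the truth with probability at
most $2^m16^{-m/2}=2^{-m}$. Two majorities share a block, so its
$d_i$-diameter is at most $2r_i(b')$. For $m>n$ put $B_{inm}=A$.

The set $C_{kj}=\bigcap_{i\le j}B_{i,2^k,i+j}$ is a confidence set of
level $2^{-j}$. Take the prior of Theorem~\ref{thm:main} with
$\gamma=1/2$. Given $i$, $b$ and $N$, put $m=\lfloor N/2b\rfloor$ and
$j=m-i$. If $j<i$, then $N/4b<i$ and there is nothing to prove.

Otherwise choose $k$ with $2^k\le N<2^{k+1}$. Then $2^k\ge mb$, so
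$C_{kj}$ has $d_i$-diameter at most $2r_i(b)$. It contains $t$ except
with probability $2^{-j}$. The expectation to be bounded is therefore
at most $2^{-j}+K_{1/2}2^{-j/2}$, and $j/2\ge N/4b-i$.
\end{proof}

Randomized estimators are covered as well, since we may attach an
independent uniform variable to each observation without changing the
posterior. A draw from a posterior is itself such an estimator.
Corollary~\ref{cor:minimax} is therefore optimal up to constants: the
posterior reaches accuracy $2r$ from a universal multiple of the
smallest sample with which any method reaches accuracy $r$. In
particular, if the minimax rate is $N^{-\beta}$, the posterior
contracts uniformly at the rate $N^{-\beta}$, with no logarithmic
factor.

As an example, take mixtures of at most $q$ unit Gaussians with means
in $[-1,1]$. This family is singular. Its minimax rate for the
Wasserstein distance between mixing distributions is $N^{-1/(4q-2)}$
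(\cite{wy}). One prior attains this rate uniformly, including near the
points where components merge.

The second consequence returns to the counting of distinguishable
distributions. Let $h^2(\theta,\theta')=1-\int\sqrt{p_\theta
p_{\theta'}}\,d\nu$ define the Hellinger distance. Let $D(t,r)$ be the
logarithm of the largest number of points of $A$ that lie within $50r$
of $t$ and are pairwise more than $r$ apart. This is the local entropy
of Le Cam and Birg\'e (\cite{lecam73,birge83}), taken at the point $t$
with no supremum over the family.

\begin{corollary}
\label{cor:local}
Every family carries a prior with the following property. If
$t\in A$, $N\ge1$ and $\epsilon>0$ satisfy $D(t,r)\le Nr^2/2$ for all
$r\ge\epsilon$, then
\begin{equation}
\Ex_t\,w\big(h(\theta,t)>20\epsilon\,\big|\,E_N\big)\le K\,2^{-N\epsilon^2/4}.
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, with $\gamma=1/2$, to the confidence
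sets of Lemma~\ref{lem:hell} in Appendix~\ref{sec:count}. Put
$j=\lfloor N\epsilon^2/2\rfloor$. We may assume $j\ge1$. Choose $k$
with $2^k\le N<2^{k+1}$. Then $2^k\epsilon^2\ge j$, and
$D(t,r)\le2^kr^2$ for $r\ge\epsilon$. So whenever $C_{kj}$ contains
$t$, it lies within $20\epsilon$ of $t$. The expectation is at most
$2^{-j}+K_{1/2}2^{-j/2}$.
\end{proof}

In a regular family with $d$ parameters, $D(t,r)$ is of order $d$ for
small $r$, and we recover the rate $\sqrt{d/N}$ of Jeffreys' prior. In
general the same prior responds, at each truth and each $N$, to the
number of distributions that can be distinguished there. Relative
entropy plays no part, and may be infinite between all pairs of
distinct members. Intersecting the two systems of confidence sets
gives a prior that satisfies both corollaries, with a larger $K$.

\subsection{Why a Continuum Limit Is Needed}

Priors made of delta functions on nets cannot satisfy
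Corollary~\ref{cor:minimax} in general. Let $P_\theta$ be the unit
Gaussian with mean $\theta\in[0,1]$. For some constant $M$, the
corollary requires the interval $I_N=\{|\theta-t|\le M/\sqrt N\}$ to
have expected posterior mass at least $1/2$, for all $t$ and all large
$N$.

Suppose that $w$ has an atom at $\theta_0$. Take $t=t_N$ at a distance
between $2M/\sqrt N$ and $3M/\sqrt N$ from $\theta_0$. If $\bar e$ is
the sample mean, then
\[
w(I_N|E_N)\le\frac{w(I_N)}{w(\{\theta_0\})}\,e^{N(\bar e-\theta_0)^2/2}.
\]
The exponent is bounded in probability. Also $w(I_N)\to0$, because
$I_N$ lies in a shrinking neighbourhood of $\theta_0$ and excludes
$\theta_0$. So the posterior mass of $I_N$ tends to zero, and an
optimal prior has no atoms. The same argument shows that the rational
points of this family carry no optimal prior. Compactness therefore
cannot be weakened to total boundedness.

\section{The Razor for a Sequence of Families}
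\label{sec:razor}

Now let $A_1,A_2,\ldots$ be a finite or infinite sequence of families
on one sample space, listed in order of increasing complexity. A prior
lives on their disjoint union, so that it chooses a family and then a
parameter. Let $A^{(m)}$ be the disjoint union of the first $m$
families. Occam's razor asks that, if the truth is in $A_m$, the
posterior should stay in $A^{(m)}$. We ask in addition that it should
learn as if $m$ were known.

\begin{theorem}
\label{thm:occam}
Fix $\eta\in(0,1)$ and put $\lambda=\eta^2/18$. For all $k\ge0$ and
$m\ge1$, let $B_{km}\subset A^{(m)}$ be a confidence set for the
family $A^{(m)}$, of size $2^k$ and level $\alpha_{km}$. Suppose that
$\sum_k\alpha_{km}\le\lambda^m$. Then there is one prior such that,
for every $m$ and every $t\in A_m$,
\begin{equation}
\Pb_t\Big(w(B_{km}|E_N)\ge1-\eta\ \mbox{ for all $k$ and all }N\ge2^k\Big)\ge1-\eta .
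\end{equation}
\end{theorem}

\begin{proof}
Choose $\nu$ to dominate all the families. Let $\mathcal W$ be the
space of sequences of measures on $A_1,A_2,\ldots$ with total mass at
most one. It is compact in the product of the weak topologies. Define
the event
\[
Q_m=\bigcup_k\bigcup_{N\ge2^k}\big\{Z_N(B_{km})<(1-\eta)(Z_N+\lambda^m2^{-N})\big\},
\]
and for $t\in A_m$ let $G_t=\{w\in\mathcal W:\Pb_t(Q_m)\le\eta\}$.

We first check that $G_t$ is closed. By Lemma~\ref{lem:cont},
$Z_N(B_{km})$ is a decreasing limit of continuous statistics. The full
$Z_N$ is the increasing limit of the continuous statistics
$Z_N(A^{(q)})$. So $Q_m$ is an increasing union of events on which a
maximum of finitely many continuous statistics is positive. The
probability of each such event is lower semicontinuous in $w$, and
hence so is $\Pb_t(Q_m)$.

Next let $w$ be a finitely supported probability measure, and write
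$w_m=w(A_m)$. Choose $m$ to maximize $w_m\lambda^{-m}$, so that
$w_{m'}\le w_m\lambda^{m'-m}$ for all $m'$. Summing over $m'>m$, and
then over all $m'$, gives
\[
1-w(A^{(m)})\le2\lambda w_m,\qquad\lambda^m\le2\lambda w_m .
\]
On $Q_m$ there are $k$ and $N\ge2^k$ for which one of the three
quantities
\[
1-w(A^{(m)}|E_N),\qquad w(A^{(m)}\setminus B_{km}\,|\,E_N),\qquad
\frac{\lambda^m2^{-N}}{Z_N+\lambda^m2^{-N}}
\]
exceeds $\eta/3$. Under the joint law the first is a martingale with
mean $1-w(A^{(m)})$. For each $k$, the second is a martingale in
$N\ge2^k$ with mean at most $\alpha_{km}$. The third has mean at most
$\lambda^m2^{-N}$, by Equation~\ref{eq:reg}. The inequalities of Doob
and Markov give
\[
\sum_{t\in A_m}w(\{t\})\,\Pb_t(Q_m)\le\Pb(Q_m)
\le\frac3\eta\big(2\lambda w_m+\lambda^m+\lambda^m\big)\le\eta\,w_m .
\]
So $w\in G_t$ for some $t$ in its support.

Lemma~\ref{lem:kkm} now gives a measure that lies in every $G_t$. It
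is not zero, because $Q_m$ is certain for the zero measure.
Normalizing it does not change its posterior, and outside $Q_m$ that
posterior gives each $B_{km}$ mass at least $1-\eta$.
\end{proof}

Let $D_m(t,r)$ be the local entropy computed in $A^{(m)}$, and put
\[
J_m(N)=m\log_2(18/\eta^2)+2\log_2\log_2(2N)+2 .
\]

\begin{corollary}
\label{cor:occam}
For each $\eta\in(0,1/2)$ there is one prior such that, for every $m$
and every $t\in A_m$, the following holds with $\Pb_t$-probability at
least $1-2\eta$. For all $N$, and for all $\epsilon$ such that
$N\epsilon^2/2\ge J_m(N)$ and $D_m(t,r)\le Nr^2/2$ for every
$r\ge\epsilon$,
\begin{equation}
w\big(\theta\in A^{(m)}\mbox{ and }h(\theta,t)\le20\epsilon\,\big|\,E_N\big)\ge1-\eta .
\end{equation}
\end{corollary}

\begin{proof}
Let $B_{km}$ be the set of Lemma~\ref{lem:hell} for the family
$A^{(m)}$, with $n=2^k$ and
$j=\lceil m\log_2(1/\lambda)+2\log_2(k+1)+1\rceil$. The levels sum
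over $k$ to at most $\lambda^m$. So Theorem~\ref{thm:occam} applies,
and $t$ lies in all the $B_{km}$ except with probability
$\lambda^m\le\eta$. If $2^k\le N<2^{k+1}$, then $j\le J_m(N)$, and
Lemma~\ref{lem:hell} places $B_{km}$ within $20\epsilon$ of $t$.
\end{proof}

If $D_m(t,r)\le d_m$ for all $r$, then for fixed $\eta$ the squared
error is of order $(d_m+m+\ln\ln N)/N$. By comparison, the Occam
factor that comes from Jeffreys' prior keeps a smaller regular family
in favour up to a squared distance of order $(\ln N)/N$. Iterated
logarithms are known in this role for normal means and for nested
exponential families (\cite{robbins,pg}). Corollary~\ref{cor:occam}
obtains them for arbitrary families, from a prior on the parameters.

The term $\ln\ln N$ cannot be removed. The argument is a version of
Farrell's lower bound for sequential tests (\cite{farrell}).

\begin{proposition}
\label{prop:lil}
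Let $P_\theta$ be the unit Gaussian with mean $\theta$, and take
$A_1=\{0\}$ and $A_2=[0,1]$. Suppose that a prior and numbers
$\epsilon_N>0$ satisfy
\begin{align*}
&\Pb_0\big(w(A_1|E_N)\ge3/4\mbox{ for all }N\big)\ge3/4,\\
&\Pb_t\big(w(|\theta-t|\le\epsilon_N\,|\,E_N)\ge3/4\big)\ge3/4
\quad\mbox{for all $t\in A_2$ and all $N$}.
\end{align*}
Then $\limsup_N N\epsilon_N^2/\ln\ln N>0$.
\end{proposition}

\begin{proof}
Suppose not. Put $N_i=2^{i^2}$ and $t_i=2\epsilon_{N_i}$. Then
$N_it_i^2=o(\ln i)$ and $N_{i-1}t_i^2\to0$. Let $\tau$ be the first
$N$ for which $w(A_1|E_N)<1/2$. The hypotheses give
$\Pb_0(\tau<\infty)\le1/4$ and, for large $i$,
$\Pb_{t_i}(\tau\le N_i)\ge3/4$.

The laws of the first $N_{i-1}$ observations under $t_i$ and under $0$
merge in total variation. So the disjoint events
$F_i=\{N_{i-1}<\tau\le N_i\}$ satisfy $\Pb_{t_i}(F_i)\ge1/3$ for large
$i$. By the Cauchy--Schwarz inequality,
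$\Pb_{t_i}(F_i)^2\le e^{N_it_i^2}\,\Pb_0(F_i)$. Hence
$\Pb_0(F_i)\ge i^{-o(1)}$, which contradicts $\sum_i\Pb_0(F_i)\le1$.
\end{proof}

\section{Relevance to Learning and Some Open Questions}

Suppose that a learning system is built for a known range of
environments. Theorem~\ref{thm:main} shows that, measured by worst
case sample size, it loses at most a constant factor by being Bayesian
with one fixed prior. When a Bayesian procedure misses the minimax
rate on a compact family, a different choice of prior would repair it.

These are existence theorems, and our constants are large. The priors
come from a fixed point and a compactness argument, and they depend on
the losses or confidence sets chosen in advance. We have no general
formula for them and no efficient algorithm. Explicit optimal priors
for singular families, where Jeffreys' construction degenerates, would
be of particular interest.

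We have also assumed independent observations from a member of the
family. Step~3 of the proof of Lemma~\ref{lem:good} uses independence
to measure a mean by averaging over blocks, which suggests that the
argument may extend to uniformly mixing sources. We do not treat a
truth outside the family, or one that changes in time.

Finally, Theorem~\ref{thm:occam} concerns a list of families and a
fixed error probability $\eta$. We do not know how far one prior can
adapt to a continuum of families with vanishing error probability.
Proposition~\ref{prop:fixed} shows that there is no obstruction at a
single $N$. Proposition~\ref{prop:lil} shows that there is some price
when all $N$ are treated together.

\section{Conclusion}

We have shown that every compact family carries a prior under which
prescribed confidence sets are credible at all sample sizes. Its
posterior contracts at the minimax rate in any prescribed continuous
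metric, and at the local entropy rate in Hellinger distance. The
reason is that the performance of a prior at one sample size can be
measured from a larger sample, so that different scales interfere only
weakly. For a sequence of families, one prior obeys Occam's razor
uniformly in the truth and in time, at a cost of $\ln\ln N$ that
cannot be avoided.

\appendix
\section{Confidence Sets From Counting Distinguishable Distributions}
\label{sec:count}

We use the following theorem of Le Cam and Birg\'e (\cite{birge83} and
Chapter~16 of \cite{lecam86}). Suppose that two convex sets of
densities are at Hellinger distance at least $s$. Then there is a test
between them, based on $n$ observations, whose error probabilities are
at most $e^{-ns^2}$ uniformly over both sets. Rounding the test gives
a nonrandomized one with errors at most $2e^{-ns^2}$. Hellinger balls
in the space of all densities are convex. The construction below is a
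pointwise version of the tournaments used by these authors.

\begin{lemma}
\label{lem:hell}
For every family $A$ and all $n,j\ge1$ there is a confidence set $C$
of size $n$ and level $2^{-j}$ with the following property. If
$t\in C$, $n\epsilon^2\ge j$, and $D(t,r)\le nr^2$ for all
$r\ge\epsilon$, then $h(\theta,t)\le20\epsilon$ for every
$\theta\in C$.
\end{lemma}

\begin{proof}
Call $r$ a {\it scale} if it is an integer power of two and
$\sqrt{j/n}\le r\le1$. For each scale choose a maximal set
$S_r\subset A$ of points that are pairwise more than $r$ apart. It is
finite, and every point of $A$ is within $r$ of it.

Call $u,v\in S_r$ {\it rivals} if $8r\le h(u,v)\le22r$. For each pair
of rivals fix one test between the balls of radius $r$ about $p_u$ and
$p_v$. These balls are at least $6r$ apart, so the errors are at most
$2e^{-36nr^2}$. Say that $u$ is {\it eliminated} if it has at most
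$e^{nr^2}$ rivals and loses its test against at least one of them.

Let $C$ be the set of $\theta$ that, at every scale $r$, lie within
$r$ of a point of $S_r$ that is not eliminated. If there are no scales
then $C=A$. The set $C$ is closed and is determined by finitely many
tests, so it has the form required in Section~\ref{sec:setup}.

If $\theta$ is the truth, fix at each scale a point of $S_r$ within
$r$ of $\theta$. That point is eliminated with probability at most
$2e^{-35nr^2}$. Hence
\[
\Pb_\theta(\theta\notin C)\le\sum_{i\ge0}2e^{-35\cdot4^ij}\le2^{-j}.
\]

Now let $t$ and $\epsilon$ be as in the statement, and suppose that
$\theta\in C$ has $h(\theta,t)>20\epsilon$. Choose a power of two $r$
with $10r<h(\theta,t)\le20r$. Then $\epsilon<r<1$, so $r$ is a scale.
There are points $u,v\in S_r$, neither of them eliminated, within $r$
of $t$ and of $\theta$ respectively. They are rivals. All rivals of
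either point lie within $43r$ of $t$, so each has at most
$e^{D(t,r)}\le e^{nr^2}$ rivals. Whichever of $u$ and $v$ loses the
test between them is therefore eliminated, which is a contradiction.
\end{proof}

\end{document}
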